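# ON THE POINTS MISSED BY RECURSIVE KERNEL ESTIMATES AND THE RANDOM COVERING PROBLEM FOR ALL DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a density $f$ on $R^d$ be estimated recursively, with bandwidths $h_n\to0$ and a kernel whose positivity set is bounded, open and semialgebraic (a ball, for instance). Call a point *dead* if only finitely many of the kernels reach it. Deciding whether a Borel set has dead points is Dvoretzky's covering problem for the density $f$. It is classical that dead points exist if a certain two-point function $\Phi$ has finite energy on the set.

In the first part we prove that, for *all* $f$, the converse holds with $\Phi/(\log e\Phi)^{d+\varepsilon}$ in place of $\Phi$. With another exponent, it holds for independent random open sets from any Vapnik–Chervonenkis class, provided that each set covers each point with probability at most $1/2$. Exact formulas follow for the critical bandwidth constant (star-shaped supports, monotone bandwidths) and for the dimension of the dead set (polynomially small bandwidths). In the second part we show, for $d\ge2$, that the exponent $d$ cannot be lowered for general semialgebraic supports. For balls it cannot be taken below $\lfloor d/2\rfloor$, and no criterion based on two-point probabilities is exact.

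## 1. *Introduction.*

Suppose that $X_1,X_2,\ldots$ are independent observations from a law $\mu$ on $R^d$ with density $f$. Given a bounded density $K$ and positive numbers $h_n$, one can estimate $f$ recursively by

$$f_n(x)=n^{-1}\sum_{i=1}^n h_i^{-d}K((x-X_i)/h_i) \tag{1}$$

(Wolverton and Wagner [19], Yamato [20]) or by

$$\bar f_n(x)=\Big(\sum_{i=1}^n h_i^d\Big)^{-1}\sum_{i=1}^n K((x-X_i)/h_i) \tag{2}$$

(Deheuvels [6]). Devroye [7] proved that if $K$ has compact support and

$$h_n\to0,\qquad \sum h_n^d=\infty, \tag{3}$$

then $\bar f_n\to f$ with probability one (w.p.1) at each Lebesgue point, and in $L_1$. His result needs no assumption on $f$.

The exceptional event depends on the point, however, and a given sample may abandon some points altogether. Put $S=\{K>0\}$ and $G_n=X_n+h_nS$, and let $D$ be the set of *dead* points, those which lie in only finitely many $G_n$. Under (3), both estimates tend to $0$ on $D$. Thus $D\cap A=\emptyset$ is necessary for simultaneous consistency on a set $A$ where $f>0$. We ask when this necessary condition holds, again with no assumption on $f$.

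We assume throughout that

$$h_n\to0,\ \text{ and } S \text{ is bounded, open and semialgebraic}, \tag{4}$$

the last word meaning that $S$ is a finite Boolean combination of sets defined by polynomial inequalities. Write

$$p_n(x,y)=P\{x\in G_n,\ y\in G_n\},\qquad p_n(x)=p_n(x,x).$$

Since $\sup_xp_n(x)\to0$, we can discard finitely many terms, without changing $D$, so that $p_n(x)\le1/2$. Define

$$\Phi(x,y)=\prod_n\,(1-p_n(x,y))^{-1}. \tag{5}$$

A function $F\ge0$ has *finite energy on* $A$ if $\iint F\,d\nu\,d\nu<\infty$ for some probability measure $\nu$ on $A$.

The question whether $D\cap A$ is empty goes back to Dvoretzky [8]. Billard's second moment method [5] shows that $A$ has dead points if $\Phi$ has finite energy on $A$. The difficulty lies in the converse. For uniformly placed arcs it was obtained by Shepp [17] for the whole circle, and by Kahane [11] for compact subsets. Kahane also treated uniformly placed simplices, and Zhou [21] has recently given an exact criterion for Shepp's problem for balls on tori.

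Nonuniform densities on the circle were studied by Fan and Karagulyan [9]. Anttila and Myllyoja [1] then proved the capacity criterion for every law on the line. For general laws on $R^d$ they found the critical exponent $t$ for balls of radii $cn^{-t}$, and left open the critical constant and the case of general radii.

In Section 2 we show that, for every $f$, every $K$ and $\{h_n\}$ satisfying (4), every Borel set $A$ and every $\varepsilon>0$,

$$\Phi\text{ has finite energy on }A\ \Longrightarrow\ D\cap A\ne\emptyset\text{ w.p.1}\ \Longrightarrow\ \frac{\Phi}{(\log e\Phi)^{d+\varepsilon}}\text{ has finite energy on }A. \tag{6}$$

(The quotient is $\infty$ where $\Phi=\infty$.) The logarithm is too small to affect critical constants or dimensions, and we obtain these exactly under the conditions of Theorems 4 and 5. Section 3 shows that a logarithmic gap is unavoidable when $d\ge2$.

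Our test measure is the law of an uncovered point. This is a classical device, as in [4], and we select the point measurably as in [1]. The capacity theorems on the line, on trees (Lyons [13]) and for Markov chains [4] rest on a Markov property, which is not available here. We replace it by a resampling argument, a variant of the second sample of Vapnik and Chervonenkis [18]. The only geometry that we use is a bound on the number of cells formed by $m$ sets. Such bounds have also been applied to threshold problems by Balogh et al. [3].

## 2. *Main Results.*

We work with general random sets. Let $A$ be a nonempty Borel subset of a Polish space, let $\xi_1,\xi_2,\ldots$ be independent random elements of Polish spaces, and let $G_n=\{x:(\xi_n,x)\in\Gamma_n\}$ with $\Gamma_n$ Borel. Define $p_n$, $\Phi$ and $D$ as before.

*Condition V.* All of the following are true:

(i) every possible value of every $G_n$ is open;

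(ii) $p_n(x)\le1/2$ for all $n$ and all $x\in A$;

(iii) for some constants $a,V\ge1$, any $m$ sets that are possible values of the $G_n$ divide $A$ into at most $a(1+m)^V$ cells.

Two points are in the same cell if they belong to the same ones among the $m$ sets. Part (iii) holds for some $V$ whenever the sets come from a Vapnik–Chervonenkis class [2], [16]. Under (4) it holds with $V=d$, because $m$ polynomials of bounded degree on $R^d$ realize $O(m^d)$ sign vectors [15].

Put

$$\pi=P\Big\{A\not\subset\bigcup_nG_n\Big\},\qquad \mathrm{Cap}(A)=\Big(\inf_\nu\iint\Phi\,d\nu\,d\nu\Big)^{-1},$$

where $\nu$ ranges over the probability measures on $A$. Events of this kind are projections of Borel sets, hence universally measurable [12]. We begin with the known half of the criterion [5], [11].

THEOREM 1. *Under* (i) *and* (ii), $\pi\ge\mathrm{Cap}(A)$.

*Proof of Theorem 1.* Fix $\nu$ and a compact set $F\subset A$, and let

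$$Z_n=\int_F\prod_{i\le n}\frac{1\{x\notin G_i\}}{1-p_i(x)}\,d\nu(x).$$

Then $EZ_n=\nu(F)$. With $p=p_i(x)$, $q=p_i(y)$ and $r=p_i(x,y)$ we have

$$(1-p)(1-q)-(1-p-q+r)(1-r)=(p-r)(q-r)\ge0,$$

so that $EZ_n^2\le\iint\Phi\,d\nu\,d\nu$. By compactness and the Cauchy–Schwarz inequality,

$$\pi\ge\inf_nP\{Z_n>0\}\ge\nu(F)^2\Big/\iint\Phi\,d\nu\,d\nu.$$

Let $\nu(F)\to1$. ∎

The next theorem is our main result. In its statement and proof, $C$ denotes constants depending only on $a$ and $V$.

THEOREM 2. *Let Condition V hold. If* $\pi>0$, *there is a probability measure* $\nu$ *on* $A$ *such that, for all* $u\ge0$,

$$\iint\min(\Phi,e^u)\,d\nu\,d\nu\le C\pi^{-1}\big(1+u+\log(1/\pi)\big)^V. \tag{7}$$

*If there are only* $n$ *sets* $G_1,\ldots,G_n$, *then*

$$\mathrm{Cap}(A)\le\pi\le C\,\mathrm{Cap}(A)\,\big(\log(en/\mathrm{Cap}(A))\big)^V. \tag{8}$$

*Proof of Theorem 2.* Let $H$ be the set of sequences $\xi=(\xi_n)$ for which $A$ is not covered. By the Jankov–von Neumann theorem [12, Theorem 18.1], there is a universally measurable map $Y:H\to A$ such that $Y(\xi)$ lies in no $G_n$. Let $\nu$ be the law of $Y(\xi)$ given $\xi\in H$.

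Fix $n$. Let $\phi_i=\phi_i(\xi_i)$, $i\le n$, take values in $[0,1]$ and satisfy $E\phi_i\le1/2$. Lemma 2 (see Appendix) states that

$$\int\prod_{i\le n}\big(1-E\{\phi_i\,1\{x\in G_i\}\}\big)^{-1}d\nu(x)\le C\pi^{-1}\Big(1+\sum_{i\le n}E\phi_i\Big)^V. \tag{9}$$

The natural choice $\phi_i=1\{y\in G_i\}$ gives a bound that grows with $n$. We therefore apply (9) only to sets of large $\nu$-measure, and show that the others hardly contribute to $\Phi$. Call $G_i$ *$u$-large* if $\nu(G_i)>e^{-u}$, and put

$$w_u(x)=\sum_{i\le n}P\{x\in G_i,\ G_i\text{ is $u$-large}\},\qquad \bar w_u=\int w_u\,d\nu,\qquad b=1+\log(1/\pi).$$

We first bound $w_u$. By Fubini's theorem,

$$\bar w_u=\sum_{i\le n}E\{\nu(G_i);\ G_i\text{ is $u$-large}\}\ge e^{-u}\sum_{i\le n}P\{G_i\text{ is $u$-large}\}.$$

Hence (9), with $\phi_i=\frac12\,1\{G_i\text{ is $u$-large}\}$, gives

$$\int e^{w_u/2}\,d\nu\le Ce^{b+Vu}(1+\bar w_u)^V. \tag{10}$$

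By Jensen's inequality the left side is at least $e^{\bar w_u/2}$. Since $\bar w_u$ is finite and $V\log(1+t)\le t/4+C$, we obtain

$$\bar w_u\le C(b+u)\quad\text{for all }u\ge0. \tag{11}$$

The right side of (10) is thus at most $e^{C(b+u)}$, and Lemma 1 yields

$$\int(1+w_u)^V\,d\nu\le C(b+u)^V. \tag{12}$$

Now write $p_i(x,y)=p_i'(x,y)+p_i''(x,y)$, where $p_i'(x,y)$ is the probability that $G_i$ is $u$-large and contains $x$ and $y$. Let

$$\Psi=\prod_{i\le n}(1-p_i')^{-1},\qquad r=\sum_{i\le n}p_i''.$$

For $y\in A$, apply (9) with $\phi_i=1\{y\in G_i,\ G_i\text{ is $u$-large}\}$. This is allowed by (ii), and $\sum E\phi_i=w_u(y)$. Integrating in $y$ and using (12), we find

$$\iint\Psi\,d\nu\,d\nu\le C\pi^{-1}(b+u)^V. \tag{13}$$

For the remaining sets, group the values of $\nu(G_i)$ into the intervals $(e^{-u-l-1},e^{-u-l}]$. By (11),

$$\iint r\,d\nu\,d\nu=\sum_{i\le n}E\{\nu(G_i)^2;\ \nu(G_i)\le e^{-u}\}\le\sum_{l=0}^\infty e^{-u-l}\,\bar w_{u+l+1}\le Ce^{-u}(b+u). \tag{14}$$

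Let $\Phi_n$ be the product of the first $n$ factors in (5). The derivative of $-\log(1-p)$ is at most $2$ on $[0,1/2]$, so $\Phi_n\le\Psi e^{2r}$. Considering the cases $r\le1$ and $r>1$, we see that

$$\min(\Phi_n,e^u)\le e^2\Psi+e^ur.$$

Thus (13) and (14) prove (7) for $\Phi_n$. Neither $\nu$ nor $C$ depends on $n$, and (7) follows by monotone convergence.

Suppose finally that there are only $n$ sets. Then $\pi\ge\mathrm{Cap}(A)\ge2^{-n}$. Put

$$m_n(x)=\sum_{i\le n}p_i(x).$$

Taking $\phi_i=1/2$ in (9) gives

$$\int e^{m_n/2}\,d\nu\le C\pi^{-1}(1+n)^V. \tag{15}$$

Taking $\phi_i=1\{y\in G_i\}$, and then using (15) and Lemma 1, gives

$$\frac1{\mathrm{Cap}(A)}\le\iint\Phi\,d\nu\,d\nu\le C\pi^{-1}\int(1+m_n)^Vd\nu\le C\pi^{-1}\big(\log(en/\pi)\big)^V.$$

Together with Theorem 1, this proves (8). ∎

*Remark 1.* (Samples of fixed size). Take $h_1=\cdots=h_n$, small enough for (ii). Then (8) gives, up to a logarithmic factor, the probability that the ordinary kernel estimate vanishes somewhere on $A$, for every $f$. Alternatively, let $A$ be a finite Vapnik–Chervonenkis class of sets of probability at most $1/2$, and let $G_i$ consist of its members that contain $X_i$. Then $\pi$ is the probability that some member receives no observation. The inequalities of [10] and [18] bound such probabilities in the worst case, while (8) bounds them from both sides for each class and each law.

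The next theorem contains (6).

THEOREM 3. *Let Condition V hold.*

(a) *If* $\Phi$ *has finite energy on* $A$, *then* $D\cap A\neq\emptyset$ *w.p.*1.

(b) *If* $D\cap A\ne\emptyset$ *with positive probability, then some probability measure* $\nu$ *on* $A$ *satisfies*

$$\iint\min(\Phi,e^u)\,d\nu\,d\nu=O(u^V)\quad\text{as }u\to\infty. \tag{16}$$

*In particular,* $\Phi/(\log e\Phi)^{V+\varepsilon}$ *and* $\Phi^{1-\varepsilon}$ *have finite energy on* $A$ *for* $0<\varepsilon<1$.

(c) *W.p.*1, *every* $x\in D\cap A$ *satisfies* $m_n(x)=O(\log n)$.

*Proof of Theorem 3.* Changing finitely many $\xi_n$ does not change $D$. So (a) follows from Theorem 1 and the zero-one law.

In (b), there is an $N$ such that the sets $G_n$, $n>N$, fail to cover $A$ with positive probability. Apply Theorem 2 to these sets. Restoring the first $N$ factors multiplies $\Phi$ by at most $2^N$, and (16) follows. By (16), $\Phi$ is finite almost everywhere for $\nu\times\nu$, and its integral over $\{2^l\le\log e\Phi<2^{l+1}\}$ is $O(2^{lV})$. Divide by $2^{l(V+\varepsilon)}$ and sum over $l$. The assertion about $\Phi^{1-\varepsilon}$ is weaker.

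For (c), let $A_\infty$ be the Borel set of those $x\in A$ for which $m_n(x)/\log(n+1)$ is unbounded. Suppose that it has a dead point with positive probability. Applying (9) with $\phi_i=1/2$ to $A_\infty$ and a tail of the sequence, we get a probability measure $\nu$ on $A_\infty$ with $\int e^{m_n/2}d\nu=O(n^V)$. Then $\sum n^{-V-2}e^{m_n(x)/2}<\infty$ for $\nu$-almost all $x$, contrary to the definition of $A_\infty$. ∎

We now return to the estimates (1) and (2). Theorems 4 and 5 hold for all densities and, with the same proofs, for all laws $\mu$ without atoms. In both, $\sup\emptyset=0$.

THEOREM 4. *Let* $S$ *be as in* (4), *with* $tS\subset S$ *for* $0<t\le1$. *Let* $h$ *be a positive nonincreasing function on* $(0,\infty)$ *that tends to* $0$, *and let* $A$ *be a Borel set. Define*

$$W(x,y)=\sum_{n=1}^\infty\mu\big((x-h(n)S)\cap(y-h(n)S)\big),$$

$$c^*=\sup\{c>0:\ e^{cW}\text{ has finite energy on }A\}.$$

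*For the bandwidths* $h_n=h(n/c)$, *w.p.*1 *the set* $A$ *has a dead point if* $c<c^*$, *and w.p.*1 *it has none if* $c>c^*$.

*Proof of Theorem 4.* The function $t\mapsto\mu((x-h(t)S)\cap(y-h(t)S))$ is nonincreasing and bounded by $1$. Comparing both sums with its integral gives $\sum_np_n(x,y)=cW(x,y)+O(1)$, uniformly in $x$ and $y$. Since $\sup_xp_n(x)\to0$, we have for each $\varepsilon>0$

$$cW-O(1)\le\log\Phi\le(1+\varepsilon)cW+O(1).$$

If $c<c^*$, then $\Phi$ has finite energy and Theorem 3(a) applies. If dead points exist with positive probability, Theorem 3(b) shows that $e^{(1-\varepsilon)cW}$ has finite energy for every $\varepsilon\in(0,1)$. Hence $c\le c^*$. ∎

The choice $h(t)=t^{-\beta}$ gives the critical constant for polynomial bandwidths in every dimension.

*Remark 2.* (The exponential form). In the setting of Theorem 4, $p_n(x)\le m_n(x)/n$. By Theorem 3(c), w.p.1 every dead point therefore has $\sum p_n(x)^{1+\varepsilon}<\infty$ for all $\varepsilon>0$. For laws without atoms, this extends Proposition 2.5 of [1] from the line to $R^d$. On any set where $\sum p_n(x)^2$ is bounded, $\Phi$ is within a constant factor of $\exp\sum p_n(x,y)$, the function used in [1] and [11].

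THEOREM 5. *Let* (4) *hold with* $h_n=O(n^{-\beta})$ *for some* $\beta>0$, *and let* $A$ *be a bounded Borel set. Then w.p.*1 *the Hausdorff dimension of* $D\cap A$ (*taken to be* $0$ *for the empty set*) *equals*

$$s^*=\sup\{s>0:\ \Phi(x,y)\|x-y\|^{-s}\text{ has finite energy on }A\}.$$

*Proof of Theorem 5.* By Frostman's theorem, the dimension of a Borel set is the supremum of those $s$ for which $\|x-y\|^{-s}$ has finite energy on it [14, Chapter 8]. We use the familiar method of intersecting with an independent random set.

Fix $s>0$ and a cube containing the $1$-neighborhood of $A$. For all large $n$, let $G_n'$ be an open ball with a uniformly distributed center in the cube, and with volume $s/(dn)$ times that of the cube. Let these balls be independent of each other and of the sample. Their radii $\rho_n$ are proportional to $n^{-1/d}$. For $x,y\in A$, the probability that $G_n'$ contains both points is zero if $\|x-y\|\ge2\rho_n$, and is otherwise

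$$\frac{s}{dn}\big(1+O(\|x-y\|/\rho_n)\big).$$

Summation shows that the function $\Phi'$ of this sequence is within constant factors of $\|x-y\|^{-s}$. Let $D'$ be its dead set. The two sequences, merged, satisfy Condition V with $V=d$. Their function (5) is $\Phi\Phi'$, and their dead set is $D\cap D'$.

Let $s<s^*$. By Theorem 3(a), $D\cap D'\cap A\ne\emptyset$ w.p.1. For almost every sample we can thus apply Theorem 3(b) to the set $D\cap A$ and the balls $G_n'$. It shows that $\dim(D\cap A)\ge s$.

Let $s>s^*$, and suppose that $D\cap D'\cap A\neq\emptyset$ with positive probability. By Theorem 3(c), this remains true for some $R$ when $A$ is replaced by

$$A_R=\{x\in A:\ m_n(x)\le R\log(n+1)\text{ for all }n\}.$$

So $\Phi\Phi'/(\log e\Phi\Phi')^{d+1}$ has finite energy on $A_R$. Now $p_n(x,y)=0$ once $n$ exceeds a constant times $\|x-y\|^{-1/\beta}$. Hence, for distinct $x,y\in A_R$,

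$$\log(e\Phi\Phi')=O\big(1+\log^+(1/\|x-y\|)\big).$$

It follows that $\Phi(x,y)\|x-y\|^{-s'}$ has finite energy for all $s'<s$, a contradiction. Thus, for almost every sample, the set $D\cap A$ misses $D'$ w.p.1. By Theorem 3(a), $\Phi'$ does not have finite energy on it, and $\dim(D\cap A)\le s$. Let $s$ run through the rationals. ∎

## 3. *A Note on the Logarithmic Factor.*

On the line, the criterion of [1] for intervals needs no logarithm. We show that for $d\ge2$ the gap in (6) cannot be closed, either with $\Phi$ or with any other function of the probabilities $p_n(x,y)$, $x,y\in A$.

Let $S^*$ be the union of the cube $Q=(-1,1)^d$ and widely separated translates of the $2d$ sets

$$\{u\in Q:|u_\alpha|>u_{\alpha+1}^2\},\qquad\{u\in Q:|u_\alpha|<u_{\alpha+1}^2\},\qquad 1\le\alpha\le d,$$

where $u_{d+1}=u_1$. This set is bounded, open and semialgebraic.

THEOREM 6. *Let* $d\ge2$. *Let* $S$ *be the open unit ball and* $k=\lfloor d/2\rfloor$, *or let* $S=S^*$ *and* $k=d$. *Let* $\psi$ *be a positive function with* $\psi(u)=o(u^k)$. *There exist a compact set* $A$, *a nonincreasing sequence* $\{h_n\}$ *satisfying* (3), *and two infinitely differentiable densities* $f$ *and* $g$, *both vanishing on* $A$, *such that:*

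(a) $p_n(x,y)$ *is the same under* $f$ *and* $g$, *and is at most* $1/2$, *for all* $n$ *and all* $x,y\in A$;

(b) *w.p.*1, $A$ *has a dead point under* $f$, *and w.p.*1 *it has none under* $g$;

(c) *every probability measure* $\nu$ *on* $A$ *satisfies*

$$\limsup_{u\to\infty}\ \psi(u)^{-1}\iint\min(\Phi,e^u)\,d\nu\,d\nu=\infty.$$

Thus (16), with $V=d$, is best possible for the kernels allowed by (4). For balls the best exponent lies between $\lfloor d/2\rfloor$ and $d$. We have not determined it.

*Proof of Theorem 6.* In both cases $S$ contains the open unit ball and lies in a ball of some radius $R$ about $0$.

*The blocks.* Let $L\ge3$. A *layer* of $\{1,\ldots,L\}^k$ is a set $\{l:l_\alpha=m\}$. A *pattern* is a layer, the complement of a layer, the whole set or the empty set. We claim that there are distinct points $v_l$, with $\|v_l\|<1/4$, such that every pattern equals $\{l:v_l\in z+S\}$ for some $z$ with $\|z\|\le R+1$, no $v_l$ being on the boundary of $z+S$.

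The whole set and the empty set cause no difficulty. For the ball, let $e_1,\ldots,e_L$ be distinct points of the unit circle and put $v_l=\rho(e_{l_1},\ldots,e_{l_k})\in R^{2k}\subset R^d$. A hyperplane strictly separates each layer from its complement. For small $\rho$, unit balls tangent to it on either side cut out the two patterns.

For $S^*$, put $v_l=\rho l$. Translate either of the two pieces with index $\alpha$ so that, in its own coordinates, $v_l$ has

$$u_\alpha=\rho(l_\alpha-m),\qquad u_{\alpha+1}=\sqrt{\rho/2}+\rho l_{\alpha+1},$$

the other coordinates being $O(\rho)$. For small $\rho$ we have $0<u_{\alpha+1}^2<\rho$. The two pieces then cut out the layer $l_\alpha=m$ and its complement. This proves the claim.

*The set $A$.* We construct a tree with one point at level $0$. Each point of level $j-1$ has $N_j$ blocks, each consisting of $L_j^k$ points of level $j$, where

$$N_j=\big\lceil2^{k+1}e^{k(L_j-1)}L_j^{-k}\big\rceil\le2^{k+2}e^{k(L_j-1)}L_j^{-k}.$$

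The number of blocks of level $j$ is $B_j=N_j\prod_{i<j}N_iL_i^k$. With

$$t_j=k(L_j-2)+\sum_{i<j}k(L_i-1),$$

we have $e^{t_j}/B_j\ge e^{-k}2^{-(k+2)j}L_j^k$. When the earlier $L_i$ are fixed, $t_j\sim kL_j$ as $L_j\to\infty$. We can therefore choose $L_j\ge3$ successively so that

$$e^{t_j}/B_j\ge j\,(1+\psi(t_j)). \tag{17}$$

Place the root at $0$ and set $\delta_0=1$. Suppose that the points of level $j-1$ have been placed, with disjoint closed $\delta_{j-1}$-balls around them. Choose $N_j$ distinct sites within $\delta_{j-1}/2$ of each point. Choose $r_j>0$ so small that $(R+3)r_j<\delta_{j-1}/2$ and distinct sites are more than $(2R+3)r_j$ apart. At each site $z$, place the block $\{z+r_jv_l\}$, with $L=L_j$.

By the claim, we can choose $\delta_j<r_j/4$ and, for each pattern $E$ of each block, a small ball $O_E$ within $(R+2)r_j$ of its site, such that:

- the closed $\delta_j$-balls around the points of level $j$ are disjoint;
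- $O_E$ is at distance more than $2\delta_j$ from these points;
- for $X\in O_E$, the set $X+r_jS$ contains the $\delta_j$-balls around the points of $E$ and misses those around all other points of level $j$.

Let $A$ be the intersection over $j$ of the unions of the $\delta_j$-balls. Its points correspond to the branches of the tree. We identify a block or a pattern with the part of $A$ descending from it.

We also need the effect of using $r_j$ with a center $X\in O_E$ of another level $i$. If $i<j$, then $X+r_jS$ misses $A$, since $X$ is more than $\delta_i>Rr_j$ away from $A$. If $i>j$, then $X$ is within $r_j/2$ of the site of the level $j$ block from which $E$ descends. So $X+r_jS$ meets $A$ exactly in that block.

*The densities.* In a block of level $j$, assign two systems of weights:

- for $f$, weight $1$ to the complement of each layer, and weight $k(L_j-2)$ to the empty set;
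- for $g$, weight $1$ to each layer, and weight $k(L_j-2)$ to the whole block.

Both have total $k(2L_j-2)$. If two points of the block differ in $q$ coordinates, $0\le q\le k$, then in either system the patterns containing both have total weight

$$k(L_j-1)-q. \tag{18}$$

Let $T_j=B_jk(2L_j-2)$. Divide time into consecutive stages, with $n_j$ observations and bandwidth $r_j$ in stage $j$. Each density has a smooth bump in each $O_E$ of level $j$, of mass $1/n_j$ times the weight of $E$. The remaining mass is put in a smooth bump more than $Rr_1$ away from $A$. Let $n_j$ increase so fast that

$$\sum_jT_j/n_j\le\tfrac12,\qquad n_jr_j^d\ge1,\qquad T_j^2/n_j\le2^{-j},\qquad n_j\sum_{i>j}T_i/n_i\le2^{-j},$$

and that the level $j$ part of each density has all derivatives of order at most $j$ bounded by $2^{-j}$. Then (3) holds, and $f$ and $g$ are smooth.

Part (a) follows from (18), the equality of the total weights in each block, and the description of centers of other levels. If $x$ and $y$ lie in the same block of level $j$, then (18) gives $\log\Phi(x,y)\ge\sum_np_n(x,y)\ge t_j$. By the Cauchy–Schwarz inequality,

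$$\iint\min(\Phi,e^{t_j})\,d\nu\,d\nu\ge e^{t_j}/B_j,$$

and (17) proves (c).

*Proof of* (b). In stage $j$, the number of observations from bumps of level $j$ is binomial. It is within $T_j^2/n_j$ in total variation of a Poisson variable with mean $T_j$. The probability that stage $j$ uses a bump of a later level is at most $2^{-j}$. By coupling and the Borel–Cantelli lemma, w.p.1 all but finitely many stages act on $A$ as in the following model: independently, each pattern of level $j$ occurs in stage $j$ a Poisson number of times, with mean equal to its weight. Finitely many stages do not affect $D$, so we may work in this model.

Under $g$, fix $i$ and let $j>i$. The probability that no single pattern occurring in stages $i,\ldots,j$ contains a given block of level $j$ is $c_ie^{-t_j}$, where $c_i$ does not depend on $j$. By (17), $B_je^{-t_j}\to0$. So w.p.1 the stages from $i$ on cover $A$. This holds for every $i$, and $A$ has no dead point.

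Under $f$, a block of level $j$ has a point that survives stage $j$ if, for each coordinate $\alpha$, exactly one of the $L_j$ complements of layers occurs. This has probability

$$\big(L_j(1-e^{-1})e^{-(L_j-1)}\big)^k\ge2/N_j.$$

Fix $J$. We show by backward induction that each point of level at most $J$ has, with probability at least $1/2$, a line of descendants down to level $J$ in which every descendant survives its own stage. This is trivial at level $J$. If it holds at level $j$, then by independence the probability at level $j-1$ is at least $1-(1-1/N_j)^{N_j}>1/2$.

Letting $J\to\infty$, König's lemma shows that with probability at least $1/2$ some point of $A$ is never covered. The zero-one law completes the proof. ∎

## APPENDIX

LEMMA 1. *If* $Z\ge0$, $\theta>0$ *and* $Ee^{\theta Z}\le e^t$, *then* $E(1+Z)^V\le C(1+t)^V$, *where* $C$ *depends only on* $\theta$ *and* $V$.

*Proof.* We have $Z\le t/\theta+(Z-t/\theta)^+$, and $P\{Z-t/\theta>s\}\le e^{-\theta s}$ by Markov's inequality. ∎

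LEMMA 2. *Let* (iii) *hold, and let* $H$, $Y$ *and* $\nu$ *be as in the proof of Theorem 2. For* $i\le n$, *let* $\phi_i=\phi_i(\xi_i)$ *take values in* $[0,1]$, *with* $q_i=E\phi_i\le1/2$. *Then* (9) *holds.*

*Proof.* Write $q_i(x)=E\{\phi_i\,1\{x\in G_i\}\}$. For each $i\le n$, take independent copies $\xi_{i,0},\xi_{i,1},\ldots$ of $\xi_i$, with corresponding sets $G_{i,l}$. Mark the copy $(i,l)$ with probability $\phi_i(\xi_{i,l})$, independently for different copies. Let $M_i$ be the least $l$ for which $(i,l)$ is unmarked, and put $M=\sum_{i\le n}M_i$.

For each vector $j=(j_1,\ldots,j_n)$ of nonnegative integers, the sequence

$$\xi^j=(\xi_{1,j_1},\ldots,\xi_{n,j_n},\xi_{n+1},\xi_{n+2},\ldots)$$

has the law of $\xi$. Call $j$ *good* if $\xi^j\in H$ and, for all $i\le n$ and $l<j_i$, the copy $(i,l)$ is marked and $Y(\xi^j)\in G_{i,l}$. These copies and their marks are independent of $\xi^j$. Hence

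$$P\{j\text{ is good}\}=\pi\int\prod_{i\le n}q_i(x)^{j_i}\,d\nu(x).$$

Summing over $j$, the expected number of good vectors is

$$\pi\int\prod_{i\le n}(1-q_i(x))^{-1}\,d\nu(x). \tag{19}$$

Let $j$ be good and put $x=Y(\xi^j)$. Then $j_i\le M_i$, and $x\in G_{i,l}$ for $l<j_i$. Also $x\notin G_{i,j_i}$, because $x$ is uncovered for the sequence $\xi^j$. So $j_i$ is the least $l<M_i$ with $x\notin G_{i,l}$, or is $M_i$ if there is no such $l$.

Consequently $j$ is determined by the cell of $x$ with respect to the $M$ sets $G_{i,l}$, $i\le n$, $l<M_i$. By (iii) there are at most $a(1+M)^V$ good vectors, and (19) is at most $aE(1+M)^V$.

The $M_i$ are independent, and $P\{M_i\ge l\}=q_i^l$. Since $q_i\le1/2$,

$$E(3/2)^M=\prod_{i\le n}\frac{1-q_i}{1-3q_i/2}\le\prod_{i\le n}(1+2q_i)\le\exp\Big(2\sum_{i\le n}q_i\Big).$$

Lemma 1 now gives $E(1+M)^V\le C(1+\sum q_i)^V$, and (9) follows. ∎
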